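\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tP}{\tilde{P}}
\DeclareMathOperator{\dist}{dist}

\title{Local sufficientness postulates and the Dirichlet process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Johnson's sufficientness postulate, the predictive probability of a set depends only on the number of observations in that set. We study exchangeable sequences for which it may depend, in an arbitrary way, on all observations within distance $h$ of the set. No analytic form, density or continuity is assumed. Degenerate cases aside, such a model either learns nothing at scales much larger than $h$, or is an urn scheme whose prior is a locally rearranged Dirichlet process. In the second case, on the real line, the binned observations follow exactly a Dirichlet process mixture, and the whole sequence can be coupled with a P\'olya sequence so that no term moves by more than $6h$. We also prove that local smoothing cannot have a bandwidth that tends to zero and, under positivity and moment conditions, cannot be translation invariant.
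\end{abstract}

\section{Introduction}

The Dirichlet process can be derived from a single judgment about prediction. Let $(X_n)_{n\geq1}$ be an exchangeable sequence with marginal distribution $\nu$ and predictive distributions $P_n(\cdot)=\PP(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)$. Johnson's sufficientness postulate \cite{johnson} asks that $P_n(A)$ depend on the sample only through the number of observations in $A$. Apart from limiting cases, it forces the rule of Blackwell and MacQueen \cite{blackwell},
\begin{equation}\label{eq:polya}
P_n=\frac{\theta\nu+\sum_{i=1}^n\delta_{X_i}}{\theta+n};
\end{equation}
see \cite{zabell} for finitely many types, \cite[Proposition 3.3]{fortini} for general spaces, and \cite{doksum,fabius} for related characterizations. Variants of the postulate describe Gibbs-type priors \cite{bacallado} and neutral to the right priors \cite{walker}.

For continuous measurements the postulate is too strong, because an observation just outside $A$ ought to count as evidence for $A$. Inductive logic knows this difficulty as the problem of analogy \cite{huttegger}. Sariev and Savov \cite{sariev} address it through the rules
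\begin{equation}\label{eq:linear}
P_n=(1-a_n)\nu+\frac{a_n}{n}\sum_{i=1}^nR_{X_i},
\end{equation}
where $R$ is a fixed probability kernel. Extending \cite{lo}, they show that the exchangeable solutions are measure-valued P\'olya sequences (MVPS). By \cite{berti,sariev0,chorb}, these are random histograms whose bins are the atoms of a fixed $\sigma$-algebra. A second postulate in \cite{sariev} dispenses with the form \eqref{eq:linear}, but takes that $\sigma$-algebra as given. For kernel estimators with varying width, West \cite{west} showed that most kernels already violate a consistency condition implied by exchangeability, and recent work uses such estimators as non-exchangeable predictive rules \cite{battiston}.

These results concern linear rules or disjoint bins. Here we assume neither, and keep only the judgment that \emph{the positions of distant observations are irrelevant}. Let $N_n=\sum_{i=1}^n\delta_{X_i}$, and let $A^h$ be the set of points within distance $h$ of $A$. The \emph{local sufficientness postulate} is
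\begin{equation}\label{eq:local}
\PP(X_{n+1}\in A\mid X_1,\ldots,X_n)=\PP\bigl(X_{n+1}\in A\mid N_n(\cdot\cap A^h)\bigr)\qquad\text{for all Borel sets }A.
\end{equation}
The dependence on $n$, on $A$ and on the nearby observations is left free. To our knowledge, the exchangeable solutions of \eqref{eq:local} with $h>0$ have not been studied before.

There are many solutions, since the postulate places no restriction on what happens inside a bin of diameter $h$. Our main finding is that at larger scales Johnson's conclusion survives. On the real line, if the support of $\nu$ contains three points more than $6h$ apart from one another, then one of the following holds:
\begin{itemize}
\item[(i)] all observations lie within distance $h$ of each other;
\item[(ii)] $P_n(A)\leq\nu(A^{2h})$ for all $n$ and $A$, so no amount of data moves the prior guess by more than $2h$;
\item[(iii)] there is a coupling with a sequence $(U_n)_{n\geq1}$ obeying \eqref{eq:polya} such that $\sup_n|X_n-U_n|\leq6h$.
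\end{itemize}
This follows from an urn representation (Theorem \ref{thm:urn}) and an exact formula for the finite-dimensional distributions of the prior (Theorem \ref{thm:fdd}), both valid on every complete separable metric space. Theorem \ref{thm:coupling} gives the resulting couplings.

We then ask whether an exchangeable rule can smooth as classical density estimators do, with a window that shrinks, or with one that slides along the space. Theorem \ref{thm:shrink} rules out the first possibility. Theorem \ref{thm:invariant} rules out the second for priors on log-integrable densities that satisfy a moment condition. Both apply to arbitrary nonlinear rules.

Several ideas in the proofs have classical sources. The derivation of the parameter $\theta$ is a metric version of the additivity argument of Johnson and Zabell \cite{zabell}. The resulting urn has the finite-range property of Markov point processes \cite{ripley}. Theorem \ref{thm:coupling}(b) iterates a perturbed form of Sethuraman's distributional equation \cite{sethuraman}. Theorem \ref{thm:invariant} combines duplicate variables, familiar from statistical mechanics \cite{ginibre}, with a leading-term argument in the style of Gauss's lemma.

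Section \ref{sec:model} fixes notation and gives examples. The theorems are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

Let $(\X,\dist)$ be a complete separable metric space, and fix $h\geq0$. We write
\[A^r=\{x:\dist(x,A)\leq r\}\qquad\text{and}\qquad B_x=\{y:\dist(x,y)\leq h\}.\]
Two measures are \emph{equal off} $B$ if their restrictions to $\X\setminus B$ coincide.

Throughout, $(X_n)_{n\geq1}$ is exchangeable with directing random measure $\tP$, whose law is the \emph{prior}. For $\bx\in\X^n$, let $P_\bx$ be the predictive distribution given $(X_1,\ldots,X_n)=\bx$, and let $\tP_\bx$ be a random measure with the corresponding posterior law. We take versions that are symmetric in $\bx$, and set $P_0=P_\emptyset=\nu$. The expression ``for a.e.\ $\bx$'' refers to the law of $(X_1,\ldots,X_n)$.

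The Dirichlet process $\mathrm{DP}(\theta,\nu)$ is the law of
\begin{equation}\label{eq:stick}
D=\sum_{j\geq1}V_j\delta_{Z_j},\qquad V_j=W_j\prod_{i<j}(1-W_i),
\end{equation}
where the variables $W_j\sim\mathrm{Beta}(1,\theta)$ and $Z_j\sim\nu$ are all independent \cite{sethuraman}. An exchangeable sequence directed by $D$ is called a \emph{P\'olya sequence}, and is characterized by \eqref{eq:polya}. The symbol $\gamma_s$ denotes a gamma variable with shape $s$ and unit scale, independent of everything else, with $\gamma_0=0$.

Two facts from analysis are needed for Theorem \ref{thm:invariant}.
\begin{itemize}
\item \emph{Hardy's criterion} \cite{stoyanov}. A finite measure on $[0,\infty)$ that integrates $e^{\varepsilon\sqrt{s}}$ for some $\varepsilon>0$ is determined, among measures on $[0,\infty)$, by its moments.
\item \emph{The Titchmarsh--Lions theorem} \cite[Theorem 4.3.3]{hormander}. If $f,g$ are nonzero, compactly supported, integrable complex functions on $\R^d$, then the convex hull of the support of $f*g$ is the sum of the convex hulls of the supports of $f$ and $g$.
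\end{itemize}

\subsection{Local predictive rules}

We call $(X_n)_{n\geq1}$ \emph{$h$-local} if \eqref{eq:local} holds for every $n\geq1$. Johnson's postulate is vacuous with fewer than three types, and \eqref{eq:local} likewise needs some room. We use the condition
\begin{equation}\label{eq:A}\tag{A}
\begin{gathered}
\text{the support of $\nu$ contains three points at mutual distances greater than $6h$,}\\
\text{and}\quad\PP\bigl(\dist(X_1,X_2)>h\bigr)>0.
\end{gathered}
\end{equation}
The first part holds for all $h$ when $\nu$ has unbounded support. The second part only excludes case (i) of the introduction.

\begin{example}[Bins]\label{ex:bins}
An exchangeable MVPS whose reinforcement $R_x$ is concentrated on $B_x$ is $h$-local. For nonlinear examples, let $(C_k)$ be a countable Borel partition into sets of diameter at most $h$. Put $\tP=\sum_kD(C_k)\tilde Q_k$, where the $\tilde Q_k$ are random probability measures on $C_k$, independent of each other and of $D$, with arbitrary laws. On $C_k$, the measure $(\theta+n)P_n$ is $\theta\nu(C_k)+N_n(C_k)$ times the posterior mean of $\tilde Q_k$ given the observations in $C_k$. Hence the sequence is $h$-local.
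\end{example}

\begin{example}[A rule without bins]\label{ex:singular}
Let $\X=\R/\mathbb{Z}$, let $\nu$ be uniform, fix a small $a>0$, and put
\[\tP=\sum_{j\geq1}V_j\,\frac{\delta_{Z_j}+\delta_{Z_j+a}}{2}.\]
Almost surely, two observations come from the same term exactly when they differ by $0$ or $\pm a$. So the sample splits into recognizable groups, and $(\theta+n)P_n$ is $\theta\nu$ plus one contribution from each group. A group of size $m$ contributes $\frac m4(\delta_{x-a}+2\delta_x+\delta_{x+a})$ if it takes the single value $x$, and $\frac m2(\delta_x+\delta_{x+a})$ if it takes the values $x$ and $x+a$. This rule is $2a$-local, nonlinear and translation invariant.
\end{example}

\section{Results}\label{sec:results}

The first theorem shows that every local rule is an urn scheme. Each draw adds the same amount of mass, and changes the urn only near the observed color.

\begin{theorem}\label{thm:urn}
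An exchangeable sequence satisfying \eqref{eq:A} is $h$-local if and only if there is a constant $\kappa\geq0$ such that the measures $\Lambda_n=(1+n\kappa)P_n$ satisfy
\begin{equation}\label{eq:urn}
\Lambda_{n+1}=\Lambda_n\quad\text{off }B_{X_{n+1}}\qquad\text{a.s., for all }n\geq0.
\end{equation}
In that case, almost surely,
\begin{equation}\label{eq:bound}
P_n(A)\leq\frac{\nu(A^{2h})+\kappa N_n(A^h)}{1+n\kappa}\qquad\text{for all $n$ and all Borel sets }A.
\end{equation}
\end{theorem}

If $\kappa=0$, we are in case (ii) of the introduction. If $\kappa>0$, we put $\theta=1/\kappa$.

\begin{remark}
By Strassen's theorem \cite{strassen}, the bound \eqref{eq:bound} with $\kappa>0$ means that
\[P_n=\frac{\theta\nu_n+\sum_{i=1}^nR_{n,i}}{\theta+n},\]
where $R_{n,i}$ is a probability measure on $B_{X_i}$ and $\nu_n$ is obtained by moving the mass of $\nu$ by at most $2h$. These measures may depend on the sample. Thus a relaxed form of \eqref{eq:linear}, with the same weights as in \cite[Theorem 3.1]{sariev}, follows from locality alone. For $h=0$, \eqref{eq:urn} gives $\Lambda_{n+1}=\Lambda_n+\kappa\delta_{X_{n+1}}$, so the sequence is i.i.d.\ or P\'olya. On a finite graph with $h=1$, the theorem treats overlapping groups of types, whereas \cite[Proposition 3.1]{sariev} treats disjoint ones.
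\end{remark}

\subsection{The prior}

Consider two countable Borel partitions of $\X$, one into \emph{cells} $A_i$ and one into \emph{blocks} $C_k$. We call them \emph{interlaced} if there is a Borel set $I$ such that $B_x$ lies in a single cell for $x\in I$, and in a single block for $x\notin I$. On the line, one can take intervals of length $4h$ as cells and their translates by $2h$ as blocks.

\begin{theorem}\label{thm:fdd}
Let $(X_n)_{n\geq1}$ be $h$-local and satisfy \eqref{eq:A}, with $\kappa>0$. For any interlaced partitions $(A_i)$ and $(C_k)$,
\begin{equation}\label{eq:fdd}
\bigl(\tP(A_i)\bigr)_i\overset{d}{=}\Bigl(\sum_kD(C_k)\,Q_k(i)\Bigr)_i,
\end{equation}
where $D\sim\mathrm{DP}(\theta,\nu)$, each $Q_k$ is a random probability vector concentrated on $\{i:A_i\cap C_k\neq\emptyset\}$, and $D,Q_1,Q_2,\ldots$ are independent.
\end{theorem}

Seen through the cells, a local model therefore cannot be distinguished from a model with bins $C_k$ as in Example \ref{ex:bins}, even if it has no bins of its own. On the line there is a converse up to a change of bandwidth. For the intervals above, Example \ref{ex:bins} realizes every law of the form \eqref{eq:fdd} by a $4h$-local sequence.

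The next theorem compares the sequence itself with a P\'olya sequence. It provides representations
\begin{equation}\label{eq:mixture}
\tP\overset{d}{=}\sum_{j\geq1}V_jR_j,
\end{equation}
where $(V_j,Z_j)$ are as in \eqref{eq:stick} and $R_j$ is a random probability measure located near $Z_j$. The $R_j$ may depend on all the weights and atoms. Sampling conditionally i.i.d.\ pairs from $\sum_jV_j\,R_j\otimes\delta_{Z_j}$ gives an exchangeable coupling $(X_n,U_n)_{n\geq1}$ of our sequence with a P\'olya sequence with parameters $(\theta,\nu)$.

\begin{theorem}\label{thm:coupling}
Let $(X_n)_{n\geq1}$ be $h$-local and satisfy \eqref{eq:A}, with $\kappa>0$.
\begin{itemize}
\item[(a)] For every $1$-Lipschitz function $\varphi:\X\to\R$, there is a representation \eqref{eq:mixture} for which
\[\sup_{n\geq1}|\varphi(X_n)-\varphi(U_n)|\leq6h\qquad\text{a.s.}\]
In particular, if $\X\subseteq\R$, one can achieve $\sup_n|X_n-U_n|\leq6h$ a.s.
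\item[(b)] Let $\beta=\sup_x\nu(\{x\}^{2h})$. There is a representation \eqref{eq:mixture} for which
\[\PP\bigl(\dist(X_n,U_n)>(2l-1)h\bigr)\leq(\theta\beta)^l\qquad\text{for all }n,l\geq1.\]
\end{itemize}
\end{theorem}

\begin{remark}
The order $h$ in (a) is optimal. A random histogram with bins of width $h$ has density at most $1/h$, while $D$ is arbitrarily close to a point mass with positive probability. So no bound below $h/2$ is possible.
\end{remark}

\begin{remark}
Part (b) is informative when $\theta\beta<1$. On $\R^d$ there is also a bound that is uniform in $\theta$ and $\nu$. Take cubes of side $r$ as cells. As blocks, take the set $C_0$ of points within $2h$ of the grid, and the remaining part of each cube. For a suitable shift of the grid, $\nu(C_0)\leq4dh/r$, and the construction used for (a) gives $\PP(|X_n-U_n|>r\sqrt d)\leq4dh/r$. We do not know whether an almost sure bound $|X_n-U_n|\leq c_dh$ can be achieved for $d\geq2$.
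\end{remark}

\subsection{Shrinking and sliding windows}

Suppose now that the bandwidth may change with the sample size. The next theorem shows that a bandwidth used late must already have been in force at the start.

\begin{theorem}\label{thm:shrink}
Let $(X_n)_{n\geq1}$ be exchangeable, and suppose that \eqref{eq:local} holds at each sample size $n$ with a deterministic $h=h_n$.
\begin{itemize}
\item[(a)] If \eqref{eq:A} holds with $h=\sup_nh_n$, then the sequence is $h_*$-local for $h_*=\liminf_nh_n$. In particular, if $h_*=0$, it is i.i.d.\ or P\'olya.
\item[(b)] If $h_n\to0$, then, without assuming \eqref{eq:A}, almost surely $\tP$ is discrete or $P_n=\tP$ for all large $n$.
\end{itemize}
\end{theorem}

Thus no density estimator with a compact window that shrinks at a deterministic rate is the predictive rule of a prior on densities, unless it eventually stops responding to the data.

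With a fixed bandwidth, Example \ref{ex:bins} gives local priors on densities, but they have preferred bins. Example \ref{ex:singular} has no preferred locations, but it is singular. Our last result shows that, for positive densities with a moment bound, the two features cannot be combined.

\begin{theorem}\label{thm:invariant}
Let $\X=\R^d/\mathbb{Z}^d$ and $h<1/18$. Let $(X_n)_{n\geq1}$ be $h$-local with a translation invariant prior. Suppose that $\tP$ has a Lebesgue density $p$, with $\E\exp(\varepsilon\|p\|_{L^2})<\infty$ for some $\varepsilon>0$. Then, almost surely,
\[p=1\ \text{a.e.}\qquad\text{or}\qquad\int_\X\log p(x)\,dx=-\infty.\]
In particular, if $p$ is a.s.\ continuous and positive, the sequence is i.i.d.\ uniform.
\end{theorem}

The moment condition holds for all mixtures of a bounded kernel. Hence a location mixture of a continuous, compactly supported kernel under a Dirichlet process with uniform base measure is not $h$-local for any $h<1/18$, however narrow the kernel. In particular, Theorem \ref{thm:coupling} has no converse.

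\section{Proofs}\label{sec:proofs}

Fix a countable base $\mathcal U$ of open sets that is closed under finite intersections. The postulate \eqref{eq:local} will be used only for $A\in\mathcal U$.

\begin{lemma}\label{lem:onestep}
Let $\pi$ be a probability measure whose support contains two points at distance greater than $2h$. Let $K$ be a probability kernel such that $\pi(dy)K_y(dz)$ is symmetric. Suppose that, for each $A\in\mathcal U$, there is a constant $g(A)$ with $K_y(A)=g(A)$ for $\pi$-a.e.\ $y\notin A^h$. Then there is $q\geq0$ such that $K_y=q\pi$ off $B_y$, for $\pi$-a.e.\ $y$.
\end{lemma}

\begin{proof}
If $A,A'\in\mathcal U$ and $\dist(A,A')>h$, symmetry gives $\pi(A')g(A)=\pi(A)g(A')$. Choose $\varepsilon>0$ so that the two support points are more than $2h+3\varepsilon$ apart, and let $O_1,O_2\in\mathcal U$ be neighborhoods of them with diameter less than $\varepsilon$. Then
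\[q:=g(O_1)/\pi(O_1)=g(O_2)/\pi(O_2).\]
Every $A\in\mathcal U$ of diameter less than $\varepsilon$ is at distance greater than $h$ from $O_1$ or from $O_2$, so $g(A)=q\pi(A)$. Hence, for $\pi$-a.e.\ $y$, the measures $K_y$ and $q\pi$ agree on all such $A$ with $\dist(y,A)>h$. These sets form a countable base of $\X\setminus B_y$ that is closed under intersections, which proves the claim.
\end{proof}

The constant $q$ is the ratio of the masses that $\pi(dy)K_y(dz)$ and $\pi\otimes\pi$ give to $\{\dist>h\}$. It therefore depends measurably on $\pi$ and $K$.

\begin{proof}[Proof of Theorem \ref{thm:urn}]
Suppose that the sequence is $h$-local. We show by induction that there are constants $q_n>0$ with
\begin{equation}\label{eq:q}
P_{n+1}=q_nP_n\quad\text{off }B_{X_{n+1}}\qquad\text{a.s.}
\end{equation}
For $n=0$, this is Lemma \ref{lem:onestep} with $\pi=\nu$, and $q_0>0$ by the second part of \eqref{eq:A}. Assume that \eqref{eq:q} holds up to index $n$.

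\medskip\noindent\textit{Step 1.} We claim that, for $m\leq n+1$, the support of $P_m$ a.s.\ contains three points at mutual distances greater than $4h$.

Let $s_1,s_2,s_3$ be the points in \eqref{eq:A}, and choose $\varepsilon>0$ so that their distances exceed $6h+2\varepsilon$. Let $O_j$ be the open ball of radius $h+\varepsilon$ around $s_j$. If none of $X_1,\ldots,X_m$ lies in $O_j$, then $P_m=q_0\cdots q_{m-1}\nu$ on the open ball of radius $\varepsilon$ around $s_j$, so $P_m(O_j)>0$. If one of them lies in $O_j$, then $\tP(O_j)>0$ a.s., and again $P_m(O_j)>0$. This proves the claim.

\medskip\noindent\textit{Step 2.} By Step 1 and \eqref{eq:local}, Lemma \ref{lem:onestep} applies to $\pi=P_{\bx,y}$ and $K_z=P_{\bx,y,z}$, for a.e.\ $(\bx,y)\in\X^{n+1}$. Denote the resulting constant by $q(\bx,y)$. By exchangeability, for a.e.\ $(\bx,y,z)$,
\begin{equation}\label{eq:four}
\begin{aligned}
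P_{\bx,y,z}&=q(\bx,y)P_{\bx,y}&&\text{and}&P_{\bx,z}&=q_nP_\bx&&\text{off }B_z,\\
P_{\bx,y,z}&=q(\bx,z)P_{\bx,z}&&\text{and}&P_{\bx,y}&=q_nP_\bx&&\text{off }B_y.
\end{aligned}
\end{equation}
Fix $(\bx,y)$ outside a null set. Two of the three support points of $P_\bx$, say $u$ and $u'$, are more than $2h$ from $y$. Since $q_n>0$, the measure $P_{\bx,y}$ charges every neighborhood of $u$. We can therefore choose $z$ near $u$ so that \eqref{eq:four} holds, $B_y\cap B_z=\emptyset$, and $u'\notin B_y\cup B_z$.

Comparing the two lines of \eqref{eq:four} near $u'$ gives $q(\bx,y)=q(\bx,z)$. Then
\[P_{\bx,y,z}=q(\bx,y)\bigl(P_{\bx,y}+P_{\bx,z}-q_nP_\bx\bigr)\]
holds off $B_z$ and off $B_y$, hence everywhere. Taking total masses, $1=q(\bx,y)(2-q_n)$. Thus $q(\bx,y)$ is a.e.\ equal to the positive constant $q_{n+1}=1/(2-q_n)$, which completes the induction.

Put $c_0=1$ and $c_{n+1}=c_n/q_n$. The recursion for $q_n$ becomes $c_{n+2}=2c_{n+1}-c_n$, so $c_n=1+n\kappa$ for some real $\kappa$. All $c_n$ are positive, so $\kappa\geq0$. This proves \eqref{eq:urn}.

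\medskip\noindent\textit{Step 3.} Now assume only \eqref{eq:urn}, and write $\Lambda_\bx=(1+n\kappa)P_\bx$ for $\bx\in\X^n$. By exchangeability, \eqref{eq:urn} holds for every ordering of the sample. Hence, for a.e.\ $\bx$ and every subsample $\bx'$ of $\bx$,
\begin{equation}\label{eq:delete}
\Lambda_\bx=\Lambda_{\bx'}\quad\text{off the union of the balls $B_x$ around the deleted points.}
\end{equation}
Given $A$, let $\bx'$ consist of the observations in $A^h$. Then $\Lambda_\bx(A)=\Lambda_{\bx'}(A)$, which proves \eqref{eq:local}. Moreover, $\Lambda_{\bx'}$ equals $\nu$ off $A^{2h}$ and has total mass $1+\kappa N_n(A^h)$. Therefore
\[\Lambda_\bx(A)\leq\Lambda_{\bx'}(A^{2h})=\nu(A^{2h})+\kappa N_n(A^h),\]
which is \eqref{eq:bound}.
\end{proof}

For the next lemma and the two proofs after it, we assume \eqref{eq:urn} with $\kappa>0$. For $\bx\in\X^n$, put
\[\lambda_\bx=(\theta+n)P_\bx\qquad\text{and}\qquad\xi_\bx=\gamma_{\theta+n}\tP_\bx.\]
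The lemma says that, up to a rearrangement inside $B_y$, an observation $y$ updates the posterior as it would update a Dirichlet process.

\begin{lemma}\label{lem:update}
For a.e.\ $(\bx,y)\in\X^{n+1}$, the restrictions to $\X\setminus B_y$ of $\tP_{\bx,y}$ and of $(1-W)\tP_\bx$ have the same law, where $W\sim\mathrm{Beta}(1,\theta+n)$ is independent of $\tP_\bx$. Consequently, if $(A_i)$ is a countable Borel partition and $B_y$ lies in one of its members, then
\begin{equation}\label{eq:update}
\bigl(\xi_{\bx,y}(A_i)\bigr)_i\overset{d}{=}\bigl(\xi_\bx(A_i)+\gamma_1\delta_y(A_i)\bigr)_i.
\end{equation}
\end{lemma}

\begin{proof}
The $m$th moment measure of $\tP_{\bx,y}$ is
\[P_{\bx,y}(dz_1)\,P_{\bx,y,z_1}(dz_2)\cdots P_{\bx,y,z_1,\ldots,z_{m-1}}(dz_m).\]
On $(\X\setminus B_y)^m$, we can delete $y$ from each factor by \eqref{eq:delete}. The result is the $m$th moment measure of $\tP_\bx$ multiplied by
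\[\prod_{j=0}^{m-1}\frac{\theta+n+j}{\theta+n+j+1}=\frac{\theta+n}{\theta+n+m}=\E(1-W)^m.\]
Moment measures determine the law of a random subprobability measure, so the first claim follows.

Hence $\tP_{\bx,y}$ and $(1-W)\tP_\bx+W\delta_y$ give jointly the same law to the masses of the members $A_i$ not containing $B_y$. Both have total mass one, so the remaining member can be included. Multiply by $\gamma_{\theta+n+1}$. The variables $(1-W)\gamma_{\theta+n+1}$ and $W\gamma_{\theta+n+1}$ are independent gamma variables with shapes $\theta+n$ and $1$, which gives \eqref{eq:update}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fdd}]
We introduce an auxiliary urn that forgets the exact position of each observation in $I$. Forgetting will not change the law of the cells visited, but it will separate the blocks.

A state of the urn is a pair $(\bx,r)$. Here $\bx$ is a finite unordered list of points of $\X\setminus I$, and $r=(r_{ik})$ is a finitely supported array of nonnegative integers. The size of the state is $n=|\bx|+\sum_{i,k}r_{ik}$. There are two kinds of moves with \emph{label} $i$ and \emph{block} $k$.
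\begin{itemize}
\item \emph{Draw} a point $y\in A_i\cap C_k$, with weight $\lambda_\bx(dy)$. If $y\notin I$, add it to $\bx$. If $y\in I$, increase $r_{ik}$ by one.
\item \emph{Copy}, with weight $r_{ik}$. This increases $r_{ik}$ by one.
\end{itemize}
The total weight of all moves is $\theta+n$. Starting from the empty state, we choose each move in proportion to its weight.

Points enter $\bx$ according to the true predictive rule, restricted to $\X\setminus I$. So the law of $\bx$ on the event $\{|\bx|=m\}$ is absolutely continuous with respect to that of $(X_1,\ldots,X_m)$. Statements valid for a.e.\ sample may therefore be applied to $\bx$.

\medskip\noindent\textit{Step 1: the labels have the law of the cell indices of $(X_n)_{n\geq1}$.}
For a sample $\bx$ and an array $r$, define a random vector by
\[\zeta_i^{\bx,r}=\xi_\bx(A_i)+\gamma_{r_i},\qquad r_i=\sum_kr_{ik},\]
with independent gamma variables. Let $e_{ik}$ denote a unit array. Bayes' formula and the identity $\E[\gamma_sf(\gamma_s)]=s\,\E f(\gamma_{s+1})$ give, for measurable $F\geq0$,
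\begin{equation}\label{eq:sizebias}
\E\bigl[\zeta_i^{\bx,r}F(\zeta^{\bx,r})\bigr]=\int_{A_i}\E F\bigl(\zeta^{(\bx,y),r}\bigr)\lambda_\bx(dy)+\sum_kr_{ik}\,\E F\bigl(\zeta^{\bx,r+e_{ik}}\bigr).
\end{equation}
If $y\in I\cap A_i\cap C_k$, then $B_y\subseteq A_i$, so $\zeta^{(\bx,y),r}$ has the law of $\zeta^{\bx,r+e_{ik}}$ by \eqref{eq:update}. Thus the right side of \eqref{eq:sizebias} is the integral, over the weighted moves with label $i$, of $\E F(\zeta)$ at the resulting state.

By induction on $m$, the probability that the next $m$ labels are $i_1,\ldots,i_m$, starting from a state $(\bx,r)$ of size $n$, equals
\[\frac{\E\bigl[\zeta^{\bx,r}_{i_1}\cdots\zeta^{\bx,r}_{i_m}\bigr]}{(\theta+n)\cdots(\theta+n+m-1)}.\]
At the empty state this is $\E[\tP(A_{i_1})\cdots\tP(A_{i_m})]$, as claimed.

\medskip\noindent\textit{Step 2: the blocks evolve independently.}
Let $\bx^k$ be the part of $\bx$ in $C_k$. The ball around each point of $\bx$ lies in the block of that point. By \eqref{eq:delete}, we have $\lambda_\bx=\lambda_{\bx^k}$ on $C_k$ and $\lambda_{\bx^k}=\theta\nu$ off $C_k$. In particular, $\lambda_\bx(C_k)=\theta\nu(C_k)+|\bx^k|$.

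It follows that the moves with block $k$ have total weight $\theta\nu(C_k)+n_k$, where $n_k$ is the number of such moves made so far. Their weights depend only on $(\bx^k,(r_{ik})_i)$, and they change only this part of the state.

The urn can therefore be run as follows. Choose the successive blocks by a P\'olya sequence with initial weights $\theta\nu(C_k)$, whose directing vector is $(D(C_k))_k$. Independently, for each $k$ with $\nu(C_k)>0$, run a separate chain using only the moves with block $k$, and let $Y^k_1,Y^k_2,\ldots$ be its labels. When block $k$ is chosen for the $m$th time, report the label $Y^k_m$.

\medskip\noindent\textit{Step 3: each sequence $(Y^k_m)_{m\geq1}$ is exchangeable.}
The normalizing constants of the $k$th chain are deterministic. So it suffices to show that, for $i\neq j$, a move with label $i$ followed by a move with label $j$ induces the same measure on resulting states as the opposite order. The state reached by two given moves does not depend on their order, so we only have to compare weights.

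If one of the two moves is a copy, neither changes the weight of the other. Suppose that both are draws, first of $y\in A_i$ and then of $z\in A_j$. Their joint weight is
\[\lambda_\bx(dy)\,\lambda_{\bx,y}(dz).\]
This is clear for $y\notin I$. For $y\in I$, the urn uses $\lambda_\bx(dz)$ in the second move. But then $B_y\subseteq A_i$, so $\lambda_\bx=\lambda_{\bx,y}$ on $A_j$, and the formula holds again. The displayed measure is symmetric in $(y,z)$ because $(X_n)_{n\geq1}$ is exchangeable. This proves the claim.

Let $Q_k$ be the directing vector of $(Y^k_m)_{m\geq1}$. It charges only indices $i$ with $A_i\cap C_k\neq\emptyset$. Blocks with $\nu(C_k)=0$ have $D(C_k)=0$ and can be ignored. By Step 2, given the independent variables $D,Q_1,Q_2,\ldots$, the reported labels are i.i.d.\ with distribution $\sum_kD(C_k)Q_k$. Step 1 and the uniqueness of the de Finetti measure give \eqref{eq:fdd}.
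\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
(a) If $h=0$, the sequence is itself P\'olya. Let $h>0$ and put $J_m=[2hm,2h(m+2))$ for $m\in\mathbb Z$. Take the nonempty sets $\varphi^{-1}(J_m)$ as cells for even $m$, and as blocks for odd $m$. We have $\varphi(B_x)\subseteq J_m$ for $m=\lfloor(\varphi(x)-h)/(2h)\rfloor$, so these partitions are interlaced. If a cell meets a block, then $\varphi$ varies by at most $6h$ on their union.

Let $D$ and $(Q_k)$ be as in Theorem \ref{thm:fdd}, with $D$ written as in \eqref{eq:stick}. Given these variables, draw $\tP$ from the prior conditioned on $\tP(A_i)=\sum_kD(C_k)Q_k(i)$ for all $i$. By \eqref{eq:fdd}, $\tP$ has the prior law. Define
\[R_j=\sum_iQ_k(i)\,\tP(\cdot\mid A_i)\qquad\text{when }Z_j\in C_k.\]
Then $\sum_jV_jR_j=\tP$, and $R_j$ is concentrated on $\{x:|\varphi(x)-\varphi(Z_j)|\leq6h\}$.

\medskip
(b) Consider the following random transition from a probability measure $P'$ to a probability measure $P$. Draw $Z\sim\nu$ and $W\sim\mathrm{Beta}(1,\theta)$ independently. Then draw $P$ from the posterior given $X_1=Z$, conditioned on being equal to $(1-W)P'$ off $B_Z$. If $P'$ has the prior law, Lemma \ref{lem:update} with $n=0$ shows that $P$ has the posterior law given $Z$. Hence $P$ has the prior law too.

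Take a stationary chain $\ldots,P^{(2)},P^{(1)},P^{(0)}$ with this transition, in which $P^{(j-1)}$ is obtained from $P^{(j)}$ using $(Z_j,W_j)$. These pairs are i.i.d. Define a kernel by $K_j(x,\cdot)=\delta_x$ for $x\notin B_{Z_j}$, and $K_j(x,\cdot)=P^{(j-1)}(\cdot\mid B_{Z_j})$ for $x\in B_{Z_j}$. Then
\[P^{(j-1)}=\bigl(W_j\delta_{Z_j}+(1-W_j)P^{(j)}\bigr)K_j.\]
Iterating, and using $\prod_{j\leq m}(1-W_j)\to0$, we get
\[P^{(0)}=\sum_{j\geq1}V_jR_j,\qquad R_j=\delta_{Z_j}K_jK_{j-1}\cdots K_1.\]

Each kernel $K_i$ moves mass only inside $B_{Z_i}$. So $R_j$ can charge points at distance greater than $(2l-1)h$ from $Z_j$ only if there are indices $j=i_0>i_1>\cdots>i_l\geq1$ with $\dist(Z_{i_{s-1}},Z_{i_s})\leq2h$ for all $s$. This event has probability at most $\binom{j-1}{l}\beta^l$, and it is independent of $V_j$. The required probability is therefore at most
\[\sum_{j\geq1}\frac{1}{1+\theta}\Bigl(\frac{\theta}{1+\theta}\Bigr)^{j-1}\binom{j-1}{l}\beta^l=(\theta\beta)^l.\qedhere\]
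\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shrink}]
(a) Theorem \ref{thm:urn} applies with $h=\sup_nh_n$, and we may assume $h_*<h$. Fix $h'\in(h_*,h)$ and $m\geq1$, and choose $n>m$ with $h_n\leq h'$. Let $A\in\mathcal U$ have diameter at most $h$. By Step 1 in the proof of Theorem \ref{thm:urn}, every predictive distribution a.s.\ charges $\X\setminus A^h$.

On $\{X_n\notin A^{h'}\}$, the difference $\Lambda_n(A)-\Lambda_{n-1}(A)$ is a function of $X_1,\ldots,X_{n-1}$. It vanishes on $\{X_n\notin A^h\}$, an event of positive conditional probability. So it vanishes a.s.\ on $\{X_n\notin A^{h'}\}$. By exchangeability, deleting any one observation outside $A^{h'}$ from a sample of size $n$ leaves $\Lambda(A)$ unchanged.

Suppose that $X_m\notin A^{h'}$. Given $X_1,\ldots,X_m$, with positive probability none of $X_{m+1},\ldots,X_n$ lies in $A^h$. On that event, \eqref{eq:delete} gives $\Lambda_n(A)=\Lambda_m(A)$. Deleting first $X_m$ and then $X_{m+1},\ldots,X_n$ gives $\Lambda_n(A)=\Lambda_{m-1}(A)$. Hence $\Lambda_m(A)=\Lambda_{m-1}(A)$ a.s.\ on $\{X_m\notin A^{h'}\}$.

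Varying $A$ and letting $h'\downarrow h_*$, we obtain \eqref{eq:urn} with radius $h_*$. The conclusion follows from Theorem \ref{thm:urn}.

\medskip
(b) For a.e.\ value of $(X_1,\ldots,X_m)$, the conditional law of $(X_{m+n})_{n\geq1}$ satisfies \eqref{eq:local} for all $A\in\mathcal U$, with bandwidths $h_{m+n}$. Let $E_m$ be the event that this conditional law satisfies \eqref{eq:A} with $h=\sup_{n>m}h_n$. By (a), on $E_m$ the posterior is a Dirichlet process or a point mass. So, a.s.\ on $E_m$, either $\tP$ is discrete or $P_n=\tP$ for all $n\geq m$.

If $\tP$ is not discrete, its support contains three distinct points. Almost surely, the support of $\tP$ is contained in that of every $P_m$. Likewise, for each fixed $h$, the conditional probability of $\{\dist(X_{m+1},X_{m+2})>h\}$ given $X_1,\ldots,X_m$ is a.s.\ positive on the event that $\tP\otimes\tP$ charges $\{\dist>h\}$. Since $h_n\to0$, the event $E_m$ therefore occurs for all large $m$, a.s.\ on the event that $\tP$ is not discrete.
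\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:invariant}]
We construct a family of covariance kernels whose range does not increase when a kernel is composed with itself. Translation invariance will force the range to double, so it must be zero.

Let $\mathcal L$ be the set of nonnegative integrable functions with integrable logarithm. We may assume that $\PP(p\in\mathcal L)>0$. Then \eqref{eq:A} holds, since $\nu$ is uniform and $6h<1/3$. Let $\kappa$ be given by Theorem \ref{thm:urn}, and put $c_s=1+\kappa s$.

\medskip\noindent\textit{Step 1: duplication.}
Let $\tP'$ be an independent copy of $\tP$, with density $p'$. Let $S_0,S_1$ be independent of both, with $S_j\sim\mathrm{Beta}(\theta+j,1)$ if $\kappa>0$ and $S_j=1$ if $\kappa=0$. In either case $\E S_j^s=c_j/c_{j+s}$. For Borel sets $A,A'$, define two finite measures on the space of nonnegative integrable functions by
\[\rho_0(F)=\frac1{c_0}\E\bigl[\tP(A)\tP(A')F(S_0pp')\bigr],\qquad\rho_1(F)=\frac1{c_1}\E\bigl[\tP(A)\tP'(A')F(S_1pp')\bigr].\]
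Call the pair $(A,A')$ \emph{decoupled} if $\rho_0$ and $\rho_1$ agree on $\mathcal L$.

We claim that pairs with $\dist(A,A')>h$ are decoupled. For such a pair, \eqref{eq:urn} gives
\[\PP(X_{n+1}\in A,\,X_{n+2}\in A'\mid X_1,\ldots,X_n)=\frac{c_n}{c_{n+1}}P_n(A)P_n(A').\]
Writing $p^\bx=\prod_ip(x_i)$, this says that, for Lebesgue-a.e.\ $\bx\in\X^n$,
\[\frac{1}{c_n}\E\bigl[\tP(A)\tP(A')p^\bx\bigr]\,\E[p^\bx]=\frac1{c_{n+1}}\E\bigl[\tP(A)p^\bx\bigr]\,\E\bigl[\tP(A')p^\bx\bigr].\]
The two sides are $\int\eta^\bx\rho_0(d\eta)$ and $\int\eta^\bx\rho_1(d\eta)$. So, for bounded $f\geq0$, the variable $\int f\eta\,dx$ has the same moments of all orders $n\geq0$ under $\rho_0$ and $\rho_1$. Since
\[\Bigl(\int pp'\,dx\Bigr)^{1/2}\leq\frac{\|p\|_{L^2}+\|p'\|_{L^2}}2,\]
Hardy's criterion shows that it has the same distribution under both. Thus $\rho_0$ and $\rho_1$ have the same Laplace functional, and they are equal.

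\medskip\noindent\textit{Step 2: a composition identity.}
For $\omega\in\mathbb Z^d$ and $\eta\in\mathcal L$, put $\chi_\omega(x)=e^{2\pi\mathrm{i}\omega\cdot x}$ and $L_\omega(\eta)=\int\chi_\omega\log\eta\,dx$. For a finitely supported complex family $t=(t_\omega)$, let
\[G_t(\eta)=\exp\Bigl(L_0(\eta)+\sum_\omega t_\omega L_\omega(\eta)\Bigr)\quad\text{on }\mathcal L,\qquad G_t=0\quad\text{elsewhere}.\]
If $\eta\in\mathcal L$ is $p$ or $S_jpp'$, then $L_0(\eta)\leq0$ and $\int\log^+\eta\,dx\leq2$, so $|L_\omega(\eta)|\leq4-L_0(\eta)$. Hence $|G_t(\eta)|\leq e^4$ when $\sum|t_\omega|\leq1$, and we may expand in $t$ under expectations. Also
\[G_t(S_jpp')=S_j^{1+t_0}G_t(p)G_t(p').\]
Define
\[m_n(x_1,\ldots,x_n)=\E\bigl[G_t(p)\,p(x_1)\cdots p(x_n)\bigr],\qquad b_j=c_{j+t_0}.\]
We regard these as formal power series in $t$. The coefficients of $m_n$ lie in $L^1(\X^n)$, and integrating out one variable gives $m_{n-1}$. A set in place of a variable will denote integration over that set. Put
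\[C(x,z)=b_2m_0m_2(x,z)-b_1m_1(x)m_1(z).\]
Since $\rho_0(G_t)=m_0m_2(A,A')/b_1$ and $\rho_1(G_t)=m_1(A)m_1(A')/b_2$, we have
\begin{equation}\label{eq:decoupled}
(A,A')\text{ is decoupled}\quad\Longleftrightarrow\quad C(A,A')=0.
\end{equation}
For the implication from right to left, note that any finite family of the $L_\omega$ then has the same mixed moments under $G_0\rho_0$ and $G_0\rho_1$. These families have exponential moments, and $L_{-\omega}=\overline{L_\omega}$, so their laws agree. The $L_\omega$ separate the points of $\mathcal L$, and $G_0>0$ there. Hence $\rho_0=\rho_1$ on $\mathcal L$.

For a decoupled pair we may also integrate $G_t(\eta)\int f\eta\,dx$ against $\rho_0$ and $\rho_1$, for any bounded $f$. This gives
\begin{equation}\label{eq:three}
b_3\,m_3(A,y,A')\,m_1(y)=b_2\,m_2(A,y)\,m_2(y,A')\qquad\text{for Lebesgue-a.e.\ }y.
\end{equation}

We now use invariance. For a multi-index $\alpha=(\alpha_\omega)$, let $\omega(\alpha)=\sum_\omega\alpha_\omega\omega$. We have $L_\omega(p(\cdot+v))=\chi_\omega(-v)L_\omega(p)$. So translating all arguments of $m_n$ by $v$ multiplies the coefficient of $t^\alpha$ by $\chi_{\omega(\alpha)}(v)$. In particular, the coefficient of $t^\alpha$ in $m_1$ is a multiple of $\chi_{\omega(\alpha)}$, and the constant term is a positive number. Thus $1/m_1$ is a formal series of the same kind.

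For a decoupled pair, \eqref{eq:three} and then \eqref{eq:decoupled} yield
\begin{align}
\int_\X\frac{C(A,y)\,C(y,A')}{m_1(y)}\,dy
&=b_2b_3m_0^2\,m_2(A,A')+(b_1^2-2b_1b_2)\,m_0m_1(A)m_1(A')\notag\\
&=b_1(b_3-2b_2+b_1)\,m_0m_1(A)m_1(A')=0,\label{eq:square}
\end{align}
because $b_j$ is affine in $j$.

\medskip\noindent\textit{Step 3: the range doubles.}
Let $T(x,z)=C(x,z)/m_1(z)$. By the translation rule above,
\[T(x,z)=\sum_\alpha t^\alpha\,\chi_{\omega(\alpha)}(x)\,\tau_\alpha(z-x),\qquad\tau_\alpha\in L^1(\X).\]
By Step 1 and \eqref{eq:decoupled}, every $\tau_\alpha$ is supported in the ball $B_0$. As $4h<1$, we may view these functions and their pairwise convolutions as compactly supported functions on $\R^d$. Let $s_\alpha$ be the largest first coordinate of a point in the support of $\tau_\alpha$, with $s_\alpha=-\infty$ if $\tau_\alpha=0$. Put $H=\sup_\alpha s_\alpha\leq h$.

Suppose that $\tau_0\neq0$. This function is even and integrable, so $H\geq s_0>0$. Let $\Omega=\{v\in B_0:v_1\leq H\}$. By \eqref{eq:decoupled}, every pair with $(A'-A)\cap\Omega=\emptyset$ is decoupled. So, by \eqref{eq:square}, all coefficients of $\int T(x,y)T(y,z)\,dy$ vanish for a.e.\ $(x,z)$ with $z-x\notin\Omega$. Explicitly, for every multi-index $\sigma$, the function
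\begin{equation}\label{eq:conv}
\sum_{\alpha+\alpha'=\sigma}\bigl(\chi_{\omega(\alpha')}\tau_\alpha\bigr)*\tau_{\alpha'}
\end{equation}
is supported in $\Omega$.

Choose $\alpha^0$ with $s_{\alpha^0}>H/2$, and consider only multi-indices in the finitely many variables that occur in $\alpha^0$. Put $w(\alpha)=\delta\sum_\omega\sqrt{\alpha_\omega}$, with $\delta>0$ so small that $s_{\alpha^0}-w(\alpha^0)>H/2$. Since $s_\alpha\leq H$ and $w$ has finite sublevel sets, $s_\alpha-w(\alpha)$ attains its maximum at some $\alpha^*$. Then $s_{\alpha^*}>H/2$.

If $\alpha+\alpha'=2\alpha^*$ and $\alpha\neq\alpha'$, maximality and the strict concavity of $w$ give
\[s_\alpha+s_{\alpha'}\leq2s_{\alpha^*}+w(\alpha)+w(\alpha')-2w(\alpha^*)<2s_{\alpha^*}.\]
Take $\sigma=2\alpha^*$ in \eqref{eq:conv}. By the Titchmarsh--Lions theorem, the support of the term with $\alpha=\alpha'=\alpha^*$ reaches first coordinate $2s_{\alpha^*}$. The supports of the finitely many other terms stop strictly before that. Hence the support of the sum reaches $2s_{\alpha^*}>H$, a contradiction.

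Therefore $\tau_0=0$. In other words, $c_2m_0m_2(x,z)=c_1m_1(x)m_1(z)$ at $t=0$. Integrating over $x$ and $z$ gives $c_2=c_1$. It follows that every $\tP(A)$ has variance zero under the probability measure proportional to $G_0(p)\,d\PP$. This measure is equivalent to $\PP(\cdot\mid p\in\mathcal L)$, and under it the mean of $\tP$ is uniform by invariance. So $p=1$ a.e., almost surely on $\{p\in\mathcal L\}$.
\end{proof}

\end{document}
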